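# PAC-Bayes, Margins & Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes margin theorem of Langford and Shawe-Taylor takes a linear classifier with Gaussian-smoothed training error $\epsilon$ at scale $\mu$ on $m$ examples, and produces a stochastic classifier with a true error bound. Let $\bar F$ be the Gaussian tail, and let $p$ solve
$$2p\,\bar F\big(\mu/\sqrt{2pm}\big)=\epsilon .$$
We prove two results, both up to confidence terms.

(1) If the linear classifier separates the sample, we can construct a stochastic classifier with true error at most $p$. In general the same holds with $\mu^2$ multiplied by at most 2. This factor tends to 1 when the number of training errors is either small or large compared with $\mu^2$.

(2) No learning method can guarantee a true error below $p$ from $\epsilon$ and $\mu$.

## 1 Introduction

The margin bound of Langford and Shawe-Taylor [1] uses a sample only through a scale $\mu$ and a smoothed training error $\epsilon$. With the refinements of [2] and [3], it says that some stochastic classifier $Q$ has a true error $e_Q$ satisfying
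$$\mathrm{KL}(\epsilon\|e_Q)\le \frac{\mu^2/2+\ln(2\sqrt m/\delta)}{m}\tag{1}$$
with probability at least $1-\delta$. We ask for the smallest true error that these two numbers can guarantee.

Later work is of two kinds.

1. Some bounds keep the given classifier ([4], [5], [6]). With a fraction $\hat e_\gamma$ of margins below $\gamma$, Larsen and Schalburg [6] bound the excess of its true error over $\hat e_\gamma$ by a multiple of $\sqrt{\hat e_\gamma\ln(e/\hat e_\gamma)/(\gamma^2m)}+\ln(e\gamma^2m)/(\gamma^2m)$, plus confidence terms. Both logarithms are necessary [5].
2. Other bounds choose the classifier, and so avoid logarithms. Hanneke and Kontorovich [7] obtain $648(\gamma^{-2}+\ln(1/\delta))/m$ for the hard-margin SVM. Mathiasen, Qian and Zhivotovskiy [8] obtain the optimal order at every noise level for VC classes, with a large constant.

Our bounds are of the second kind, and they identify the optimal constants. The table shows leading terms. Its middle row comes from applying an online-to-batch conversion [11] to prediction with expert advice ([9], [10]) and to the Perceptron.

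| | $e_Q-\epsilon$ when $\mu^2\ll\epsilon m$ | $e_Q$ at hard margin $\gamma$ |
|---|---|---|
| Bound (1) | $\mu\sqrt{\epsilon(1-\epsilon)/m}$ | order $\ln(\gamma^2m)/(\gamma^2m)$ |
| Classical online bounds | $\mu\sqrt{\epsilon/(2m)}$ | $1/(\gamma^2m)$ |
| Upper and lower bounds here | $\mu\sqrt{\epsilon/(\pi m)}$ | $1/(2\gamma^2m)$ |

It is known that randomizing an online linear predictor reduces its mistakes (see [12]), and we do not claim the hard-margin entry by itself as new. The contribution is the optimal curve joining the two entries of the last row, and its attainment in the presence of training errors, where the smoothed loss is not convex.

Section 2 treats separable samples. Section 3 gives the general theorem and the lower bound. Section 4 proves the sharp bound for noisy samples.

## 2 Separation Implies the Optimal Bound

### 2.1 Notation and theorem

The sample $S$ consists of $m$ independent examples $(\mathbf x_i,y_i)$ from a distribution $D$ on $\mathbb R^N\times\{-1,+1\}$. As in [2], examples are rescaled so that $\|\mathbf x\|=1$. A stochastic classifier $Q$ assigns a random label to each $\mathbf x$, and $e_Q$ is its error probability under $D$.

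Write $\varphi$, $F$ and $\bar F=1-F$ for the standard Gaussian density, distribution function and tail. For a unit vector $\mathbf w$ and $\mu>0$, put
$$\epsilon=\frac1m\sum_{i=1}^m\bar F(\mu\,y_i\mathbf w\cdot\mathbf x_i),\qquad r=\#\{i:y_i\mathbf w\cdot\mathbf x_i<0\},\qquad M=\lceil\mu^2\rceil .$$
This $\epsilon$ is the training error of the posterior $N(\mu\mathbf w,I)$ used in (1). The rectified Gaussian originally used in [1] has the larger complexity term $\ln(1/\bar F(\mu))$, and its $\epsilon$ differs from ours by $O(\mu^{-2})$.

For $q<p$, $\mathrm{KL}(q\|p)$ is the divergence between Bernoulli distributions. We set it to 0 for $q\ge p$.

For $\epsilon,\kappa>0$, let $B(\epsilon,\kappa)$ be the solution $p$ of
$$2p\,\bar F\Big(\sqrt{\kappa/(2p)}\Big)=\epsilon .\tag{2}$$
The left side increases from 0 to $\infty$ with $p$. Hence $B$ is well defined, and it increases in both arguments.

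**Theorem 2.1** *There are stochastic classifiers $Q=Q(S,\mathbf w,\mu)$ such that, for every $D$, with probability at least $1-\delta$, for all $\mathbf w$ with $r=0$ and all $\mu>0$,*
$$\mathrm{KL}\Big(B\big(\epsilon,\tfrac Mm\big)+\tfrac1m\,\Big\|\,e_Q\Big)\le\frac1m\ln\frac{mM(M+1)}{\delta}.$$
*Each $Q$ is a distribution over affine halfspaces. Given $\epsilon$ and $\mu$, it is computed in one pass over $S$.*

### 2.2 Discussion

Since $\bar F(t)=\frac12-t/\sqrt{2\pi}+O(t^3)$, equation (2) gives
$$B(\epsilon,\kappa)=\epsilon+(1+o(1))\sqrt{\epsilon\kappa/\pi}\qquad\text{as }\kappa/\epsilon\to0.\tag{3}$$
In this regime, when $\mu^2$ dominates the confidence term, (1) needs $\pi(1-\epsilon)$ times as many examples for the same guarantee.

At the other extreme, suppose that all margins are at least $\gamma$. The ratio $\bar F/\varphi$ is decreasing, so
$$m\,\bar F\big(\sqrt{t^2+2\ln m}\big)\le\bar F(t)\qquad(t\ge0).\tag{4}$$
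When $\mu^2\gamma^2>2\ln m$, this gives $mB(\epsilon,M/m)\le M/(2\mu^2\gamma^2-4\ln m)$. The right side tends to $1/(2\gamma^2)$ as $\mu$ grows.

For a numerical comparison, let $m=10^4$ and $\delta=0.05$, with all margins equal to $0.05$. The best $\mu$ in (1) gives about $0.13$. Theorem 2.1 with $\mu=200$ gives $0.036$.

Unlike the posterior of [1], our $Q$ is not centred on $\mathbf w$, and this change is necessary. A vector with margin $\gamma$ on the whole sample can have true error of order $\ln(\gamma^2m)/(\gamma^2m)$ [5]. Any $Q$ whose majority vote is that classifier has at least half of this error [1, Lemma 4.1].

## 3 Main Full Result

We now allow training errors. Let $A(\epsilon,\kappa)$ be the solution $p>\epsilon$ of
$$2p\,\mathrm{KL}\big(\tfrac{\epsilon}{2p}\,\big\|\,\tfrac12\big)=\kappa/2 .$$
This is the classical curve for expert advice ([9], [10]). Joint convexity gives $\mathrm{KL}(\epsilon\|p)\le2p\,\mathrm{KL}(\frac\epsilon{2p}\|\frac12)$ for $p\le\frac12$. So, confidence terms aside, including $A$ ensures that the next theorem is at least as good as (1) whenever (1) beats a coin toss.

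**Theorem 3.1** *For each of the following statements there are stochastic classifiers $Q=Q(S,\mathbf w,\mu,\delta)$ such that, for every $D$, the statement holds with probability at least $1-\delta$.*

*(a) For all $\mathbf w$ and $\mu>0$, with*
$$C=\min\big\{2,\;1+40(r/M)^{1/6}\big\},\qquad p=\min\Big\{B\big(\epsilon,\tfrac{CM}m\big),\;A\big(\epsilon,\tfrac Mm\big)\Big\},$$
*we have*
$$\mathrm{KL}\big(p+\tfrac1m\,\big\|\,e_Q\big)\le\frac1m\ln\frac{2m(m+1)M(M+1)}{\delta}.$$

*(b) Let $\ell=\ln(3m^3/\delta)$. For all $\mathbf w$ and $\mu$ with $\ell\le\mu^2\le\epsilon m$,*
$$e_Q\le\epsilon+\left(\frac1{\sqrt\pi}+c_0\Big(\frac{\mu^2}{\epsilon m}\Big)^{1/6}+c_0\Big(\frac{\ell}{\mu^2}\Big)^{1/3}\right)\mu\sqrt{\frac\epsilon m},$$
*where $c_0$ is an absolute constant.*

Part (a) attains the curve $B$ as $r/\mu^2\to0$. Since $\epsilon m\ge r/2$, part (b) and (3) attain it as $r/\mu^2\to\infty$, provided $\mu^2\gg\ell$. We prove (a) here and (b) in Section 4.

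An *online rule* chooses a stochastic classifier $Q_i$ from the first $i-1$ examples. Let $a_i$ be the probability that $Q_i$ errs on example $i$, and let $Q$ be the uniform mixture of $Q_1,\dots,Q_m$. The first lemma is a standard conversion in the style of [11].

**Lemma 3.2** *Fix an online rule, $0<d<m$ and $0<\beta<1$. The probability that both $\sum_ia_i\le d$ and $m\,\mathrm{KL}(d/m\|e_Q)>\ln(1/\beta)$ is at most $\beta$.*

**Proof.** Choose $p>d/m$ with $m\,\mathrm{KL}(d/m\|p)=\ln(1/\beta)$. For $\lambda>0$, convexity and successive conditioning show that
$$\prod_{i=1}^m\frac{e^{-\lambda a_i}}{1-e_{Q_i}+e_{Q_i}e^{-\lambda}}$$
has expectation at most 1. On the event in question $e_Q>p$, so by the AM–GM inequality the product is at least $e^{-\lambda d}(1-p+pe^{-\lambda})^{-m}$. The best $\lambda$ makes this $1/\beta$, and Markov's inequality finishes the proof. ∎

The next rule uses the Gaussian prior of [1]. Fix $c>0$ and an odd function $\psi$ with $\sup|\psi|<1$. Start from $P_1=N(0,I)$. In round $i$:

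1. Compute $s_i=E_{\mathbf v\sim P_i}\psi(\mathbf v\cdot\mathbf x_i)$ and predict $\mathrm{sign}(s_i+cU)$, where $U$ is uniform on $[-1,1]$.
2. If $y_is_i<c$, obtain $P_{i+1}$ by reweighting $P_i$ with $1+\psi(y_i\mathbf v\cdot\mathbf x_i)$. Otherwise keep $P_{i+1}=P_i$.

This is a variant of exponential weights ([9], [10]). We analyze it by comparison with a shifted Gaussian, as in [13]. Put $G(u)=E\ln(1+\psi(u+Z))$, where $Z\sim N(0,1)$.

**Lemma 3.3** *For every sequence of examples and every vector $\mathbf z$,*
$$2c\sum_ia_i\le\sum_i\big(c-G(y_i\mathbf z\cdot\mathbf x_i)\big)_++\tfrac12\|\mathbf z\|^2 .$$

**Proof.** Let $R$ be the set of rounds with an update. Outside $R$ we have $a_i=0$, and in $R$ we have $2ca_i\le c-y_is_i$. The normalizing constants telescope, so
$$\sum_{i\in R}y_is_i\ge\sum_{i\in R}\ln(1+y_is_i)=\ln E_{\mathbf v\sim P_1}\prod_{i\in R}\big(1+\psi(y_i\mathbf v\cdot\mathbf x_i)\big).$$
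Change measure to $N(\mathbf z,I)$, whose divergence from $P_1$ is $\|\mathbf z\|^2/2$. By Jensen's inequality the right side is at least $\sum_{i\in R}G(y_i\mathbf z\cdot\mathbf x_i)-\|\mathbf z\|^2/2$. ∎

**Lemma 3.4** *Fix $d,t,M>0$ and an integer $r\ge0$. Call a sequence admissible if some $\mathbf z$ with $\|\mathbf z\|^2\le M$ has margins $u_i=y_i\mathbf z\cdot\mathbf x_i$ of which exactly $r$ are negative, and*
$$\sum_i\bar F(u_i)\le2d\,\bar F(t).$$
*In each of the following cases, some online rule has $\sum_ia_i\le d$ on every admissible sequence:*

*(i) $r=0$ and $M\le2dt^2$;*

*(ii) $M\le4d\,\mathrm{KL}(\bar F(t)\|\frac12)$;*

*(iii) $M\le dt^2$;*

*(iv) $r\ge1$ and $CM=2dt^2$, where $C=1+40(r/M)^{1/6}\le2$.*

**Proof.** Let $T=t+\bar F(t)/\varphi(t)$. The function $\bar F$ is convex on $[0,\infty)$. Its tangent at $t$, together with admissibility, gives
$$(T-u)_+\le\frac{\bar F(u)}{\varphi(t)}\quad(u\ge0),\qquad\sum_i\frac{\bar F(u_i)}{\varphi(t)}\le2d(T-t).\tag{5}$$

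*Case (i).* Use a Perceptron with a random threshold. Put $c=T-t/2$ and start from $\boldsymbol\theta=0$. Predict $\mathrm{sign}(\boldsymbol\theta\cdot\mathbf x_i+cU)$, and add $ty_i\mathbf x_i$ to $\boldsymbol\theta$ if $y_i\boldsymbol\theta\cdot\mathbf x_i<c$. Rounds without an update have $a_i=0$. An update decreases $\frac12\|\mathbf z-\boldsymbol\theta\|^2$ by
$$t\big(u_i-y_i\boldsymbol\theta\cdot\mathbf x_i-t/2\big)\ge t\big(2ca_i-(T-u_i)_+\big).$$
Summing and using (5), we get $2c\sum_ia_i\le M/(2t)+2d(T-t)\le2cd$.

*Cases (ii) and (iii).* Take $s=t$ in (ii) and $s=\min\{t,0.85\}$ in (iii). Put
$$\sigma=\frac ts,\qquad q=\bar F(s),\qquad K=\mathrm{KL}(q\|\tfrac12),\qquad\Lambda=\ln\frac{1-q}q,\qquad\lambda=\frac{s\varphi(s)}{t\varphi(t)} .$$
In both cases $M\le4d\sigma^2K$. For (ii) this is the hypothesis. For (iii), concavity of $F$ on $[0,\infty)$ and $F(0.85)>0.802$ give $\frac12-q\ge0.355s$. Pinsker's inequality then gives $K\ge s^2/4$.

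We claim that for all real $u$,
$$H(u):=\lambda\big(\bar F(u)-\bar F(t)\big)-\big(\bar F(u/\sigma)-q\big)\ge0.\tag{6}$$
If $\sigma=1$, then $H=0$. Otherwise $s=0.85<t$, and $H'(u)$ has the sign of $u^2-t^2$. The infimum of $H$ is therefore the smaller of $H(t)=0$ and $H(-\infty)=\lambda F(t)-F(s)$.

The latter is nonnegative if $x\varphi(x)/F(x)$ decreases for $x\ge0.85$. The logarithmic derivative of this function is $1/x-x-\varphi(x)/F(x)$, which is plainly negative for $x\ge1$. At $0.85$ it is less than $0.327-0.346$. On $[0.85,1]$ it decreases, because there $\varphi/F<0.35$ and so $-(\varphi/F)'=(\varphi/F)(x+\varphi/F)<1$. This proves (6).

Now take $\psi=(1-2q)\,\mathrm{sign}$ and $c=K+\Lambda\lambda\bar F(t)$. Then $G(u)=K-\Lambda(\bar F(u)-q)$, so (6) gives $(c-G(u/\sigma))_+\le\Lambda\lambda\bar F(u)$. Lemma 3.3, applied to $\mathbf z/\sigma$, yields
$$2c\sum_ia_i\le2d\Lambda\lambda\bar F(t)+\frac M{2\sigma^2}\le2cd .$$

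*Case (iv).* Put $\rho=r/M$, $\zeta=\rho^{1/6}\le1/40$ and $\sigma=T/\zeta$. Write $[x]$ for $x$ clipped to $[-\frac12,\frac12]$, and take $\psi(x)=[tx/\sigma]$. For all real $x$,
$$\ln(1+[x])\ge x-x^2/2-|x|^3 .$$
On $[-\frac12,\frac12]$ this follows from the power series. Outside that interval the left side is constant on each side, while the right side decreases with $|x|$.

For $0\le u\le T$, both $u/\sigma$ and $t/\sigma$ are at most $\zeta$, and $E|u/\sigma+Z|^3\le10^{3/4}<6$. Hence
$$G(u/\sigma)\ge\frac t{\sigma^2}\big(u-t/2-7\zeta t\big).$$
Choose $c=t\sigma^{-2}(T-t/2-7\zeta t)>0$. The function $G$ is nondecreasing and at least $-\ln2$, and (5) gives $T\le\bar F(0)/\varphi(t)$. So for all real $u$,
$$\big(c-G(u/\sigma)\big)_+\le\frac t{\sigma^2}\frac{\bar F(u)}{\varphi(t)}+\mathbf 1\{u<0\}.$$
Lemma 3.3, applied to $\mathbf z/\sigma$, and (5) give
$$2c\sigma^2\sum_ia_i\le2dt(T-t)+r\sigma^2+M/2 .$$
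On the other hand, $2c\sigma^2d=2dt(T-t)+dt^2(1-14\zeta)$. It therefore suffices to show
$$1+2\rho T^2/\zeta^2\le(1+40\zeta)(1-14\zeta).$$
The right side is at least $1+12\zeta$, so it is enough that $\rho T^4\le36$.

We have $T\le t+1.26$, which settles the case $t\le1$. For $t\ge1$, admissibility gives $r\le4d\bar F(t)$, while $M\ge dt^2$. Thus $\rho\le4\bar F(t)/t^2\le4\varphi(t)/t^3$, and $\rho T^4\le4(2.26)^4\,t\varphi(t)<36$. ∎

**Proof of Theorem 3.1(a).** For each triple of integers $M\ge1$, $0\le r\le m$ and $1\le d<m$, fix up to two rules from Lemma 3.4. The first has $t=\sqrt{CM/(2d)}$ and comes from case (i), (iii) or (iv). The second comes from case (ii), with $t$ solving $4d\,\mathrm{KL}(\bar F(t)\|\frac12)=M$ when a solution exists. Apply Lemma 3.2 to each rule with
$$\beta=\frac{\delta}{2m(m+1)M(M+1)} .$$
These probabilities sum to at most $\delta$.

Given $\mathbf w$ and $\mu$, let $d=\lceil mp\rceil$. If $d\ge m$ there is nothing to prove. Otherwise use the first rule if $B$ attains the minimum defining $p$, and the second rule if $A$ does. The left sides of the equations defining $B$ and $A$ increase with $p$. So the corresponding $t$ exists and satisfies $m\epsilon\le2d\bar F(t)$. The sample is then admissible with $\mathbf z=\mu\mathbf w$, and $\sum_ia_i\le d$. The result follows because $d/m\le p+1/m$. ∎

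### 3.1 Proof of Theorem 2.1

**Proof.** Repeat the last proof with only the rule of case (i), taking $\beta=\delta/(mM(M+1))$. Its mixture $Q$ picks a Perceptron iterate and a threshold at random. ∎

### 3.2 Further results

The curve $B$ cannot be improved by any other choice of $Q$, even on separable samples. The distribution that shows this is the familiar one from [14].

**Theorem 3.5** *Let $N\ge4m^2+2$, $\mu^2>2\ln m$ and $\epsilon_0>0$. Suppose that*
$$p=B\Big(\epsilon_0,\frac{\mu^2-2\ln m}m\Big)\in\Big[\frac1m,\frac12\Big].$$
*For every map $Q(S,\mathbf w,\mu)$ there is a distribution $D$ such that, with probability at least $3/8$, some $\mathbf w$ has $r=0$, $\epsilon\le\epsilon_0$ and $e_Q\ge p-2/m$.*

**Proof.** Put $n=4m^2$, $k=\lfloor2pm\rfloor-1$ and $t^2=(\mu^2-2\ln m)/(2pm)$, so that $2p\bar F(t)=\epsilon_0$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{n+1}$ and independent fair signs $\xi_1,\dots,\xi_n$. With probability $k/m$, let $D$ output $(\mathbf e_j,\xi_j)$ for a uniform $j\in\{1,\dots,n\}$. Otherwise let it output $(\mathbf e_0,+1)$.

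A binomial with integer mean $k$ has median $k$. So with probability at least $1/2$, at most $k$ examples are of the first type. On this event set
$$\mu\mathbf w=t\sum_{j\ge1\text{ seen}}\xi_j\mathbf e_j+\sqrt{t^2+2\ln m}\;\mathbf e_0+b\,\mathbf e_{n+1}.$$
Since $(k+1)t^2+2\ln m\le\mu^2$, we can choose $b\ge0$ so that $\|\mathbf w\|=1$. Then $r=0$, and (4) gives $m\epsilon\le(k+1)\bar F(t)\le m\epsilon_0$.

Given $S$, the classifier $Q$ is fixed and the unseen signs are still independent and fair. The sum of the error probabilities of $Q$ on the unseen points has mean at least $(n-m)/2$ and variance at most $m^2$. By Chebyshev's inequality, with probability at least $3/4$ this sum is at least $(n-m)/2-2m\ge n(\frac12-\frac1m)$. In that case
$$e_Q\ge\frac km\Big(\frac12-\frac1m\Big)\ge p-\frac2m .$$
The required event has probability at least $3/8$ on average over $\xi$, and hence for some fixed $\xi$. ∎

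## 4 Noise Implies the Optimal Constant

We now prove Theorem 3.1(b), in a slightly more general form that also yields a margin bound. Fix an $L$-Lipschitz function $f:\mathbb R\to[0,1]$ with $f(u)+f(-u)=1$ and $L\le1/\sqrt{2\pi}$. Put $f^+=\max\{f,\bar F\}$. The main case is $f=\bar F$.

Call a labelled sequence *$(k,M)$-good* if some $\mathbf z$ with $\|\mathbf z\|^2\le M$ has $\sum_if^+(y_i\mathbf z\cdot\mathbf x_i)\le k$. We use the one-inclusion method of [15], which requires bounding how hard it is to guess one label from all the others.

For a random sign $y$ and side information $W$, write
$$\mathrm{err}(y\mid W)=E\min_{s=\pm1}\Pr(y=s\mid W).$$
More side information can only decrease this quantity. We write $y_{-i}$ for all labels except $y_i$.

### 4.1 Simple Leave-One-Out Bound

The first bound has the right constant but charges for every example. It is essentially the inequality of Dughmi, Kalayci and York [16], and its idea goes back to Cover [17].

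**Lemma 4.1** *Fix unit vectors $\mathbf x_1,\dots,\mathbf x_n$. For any joint distribution of $y\in\{-1,+1\}^n$ and $\mathbf z$ with $\|\mathbf z\|^2\le M$,*
$$\sum_i\mathrm{err}(y_i\mid y_{-i})\le E\sum_if(y_i\mathbf z\cdot\mathbf x_i)+L\sqrt{Mn}.$$

**Proof.** Let $\Psi(y)=\min_{\|\mathbf z\|^2\le M}\sum_if(y_i\mathbf z\cdot\mathbf x_i)$. Flipping one label changes $\Psi$ by at most 1.

For independent fair signs $\xi_i$ and an $L$-Lipschitz function $g$, the contraction principle [18] states that $E\sup_u\sum_i\xi_ig(u_i)\le L\,E\sup_u\sum_i\xi_iu_i$, where $u$ ranges over any bounded set. Since $f(\xi_iu)=\frac12-\xi_i(\frac12-f(u))$, it gives
$$E\Psi(\xi)\ge n/2-L\sqrt{Mn}.$$

We couple $\xi$ to $y$ one coordinate at a time. Given $y_1,\dots,y_{i-1}$, let $\eta_i$ be the probability of the less likely value of $y_i$. Set $\xi_i=y_i$, except that the more likely value is flipped with probability $(\frac12-\eta_i)/(1-\eta_i)$. Then $\xi$ is uniform, and on average it differs from $y$ in $n/2-\sum_iE\eta_i$ places. Therefore $E\Psi(y)\ge\sum_iE\eta_i-L\sqrt{Mn}$. Finally, $E\eta_i\ge\mathrm{err}(y_i\mid y_{-i})$. ∎

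### 4.2 A Tighter Bound

We want to replace $n$ by about $2k$ without losing the constant. To do so we reveal a small random set of labels. The labels that remain nearly unbiased number at most about $2k$, and Lemma 4.1 is applied only to them. The other labels are handled by a PAC-Bayes argument at a lower-order cost.

Revealing coordinates in order to remove dependence is a device from [19]. Setting aside nearly unbiased labels is related to the use of abstention in [20]. A different localization, which loses constant factors, is given in [8].

**Lemma 4.2** *Let $V$ be a nonempty set of $(k,M)$-good labellings of $\mathbf x_1,\dots,\mathbf x_n$. Join two labellings by an edge if they differ in exactly one place. For every $0<\tau<1$, the number of edges is at most $d(k)|V|$, where*
$$d(k)=k+\frac{L\sqrt{2Mk}+2M/\tau^2}{(1-\tau)^2}.$$

**Proof.** Let $y$ be uniform on $V$, and let $\mathbf z=\mathbf z(y)$ witness that $y$ is good. Put $u_i=y_i\mathbf z\cdot\mathbf x_i$. The number of edges divided by $|V|$ equals
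$$\Delta=\sum_i\mathrm{err}(y_i\mid y_{-i}).$$
Draw $\mathbf v\sim N(\mathbf z,I)$. Comparison with the prior $N(0,I)$ bounds the mutual information: $I(y;\mathbf v)\le M/2$.

*Revealing labels.* Let $J_s$ contain each index independently with probability $s$, independently of $(y,\mathbf v)$. Write $I_J(\cdot\,;\cdot)$ for information computed with the set $J$ held fixed. Differentiating in each inclusion probability and using the chain rule gives
$$\frac{d}{ds}E\,I_{J_s}(y_{J_s};\mathbf v)=\sum_iE\,I_{J_s}(y_i;\mathbf v\mid y_{J_s\setminus\{i\}})\ge E\sum_{i\notin J_s}I_{J_s}(y_i;\mathbf v\mid y_{J_s}).$$
Now take $s$ uniform on $[0,\tau]$, and put $J=J_s$ and $W=(J,y_J)$. Each index lies outside $J$ with probability $1-\tau/2$. For $i\notin J$, let $\iota_i$ be the mutual information of $y_i$ and $\mathbf v$ under their conditional law given $W$. Integrating the last display over $[0,\tau]$ gives
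$$E\sum_{i\notin J}\iota_i\le\frac M{2\tau}.\tag{7}$$

*A single label.* Condition on $W$ and fix $i\notin J$. Let $\eta_i\le\frac12$ be the probability of the less likely value of $y_i$. By symmetry, suppose that this value is $-1$. Let $h=\mathrm{sign}(\mathbf v\cdot\mathbf x_i)$ and $q_\pm=\Pr(h\ne y_i\mid y_i=\pm1)$. Then
$$e_i:=E[\bar F(u_i)\mid W]=(1-\eta_i)q_++\eta_iq_- .$$
Mutual information is at least the expected log-ratio of any conditional model of $y_i$ to its marginal. Use the model that gives $y_i=-1$ the probability $\eta_i(1+\tau\mathbf 1\{h=-1\})$. Together with concavity of the logarithm, this yields
$$\begin{aligned}\iota_i&\ge\eta_i(1-q_-)\ln(1+\tau)+(1-\eta_i)q_+\ln\Big(1-\frac{\tau\eta_i}{1-\eta_i}\Big)\\&\ge\eta_i(1-q_-)\ln(1+\tau)+\eta_iq_+\ln(1-\tau).\end{aligned}$$
We have $-(1-\tau)\ln(1-\tau)\le\tau-\tau^2/2\le\ln(1+\tau)$ and $\ln(1+\tau)\ge\tau/2$. Therefore
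$$\eta_i\le\eta_iq_-+\frac{\eta_iq_+}{1-\tau}+\frac{2\iota_i}\tau .\tag{8}$$
When $\eta_i=0$, this holds trivially with any value of $q_-$.

*Counting.* Call $i\notin J$ *uncertain* if $\eta_i>(1-\tau)(1-\eta_i)$. The set $\mathcal U$ of uncertain indices is determined by $W$. For $i\in\mathcal U$, (8) gives
$$\frac{1-\tau}2\le\eta_i\le\frac{e_i}{1-\tau}+\frac{2\iota_i}\tau .$$
Summing and using (7), we get
$$E|\mathcal U|\le\frac{2(k+M/\tau^2)}{(1-\tau)^2}.\tag{9}$$

For every other $i\notin J$, (8) gives $\eta_i\le e_i+2\iota_i/\tau$. Conditionally on $W$, the number $\eta_i$ bounds the error of guessing $y_i$ from $y_{-i}$. For the indices in $\mathcal U$, apply Lemma 4.1 to the conditional law of $(y_{\mathcal U},\mathbf z)$ given $W$.

Both $f$ and $\bar F$ are at most $f^+$, and $J$ is independent of $y$. Summing over $i\notin J$ and taking expectations therefore gives
$$(1-\tau/2)\,\Delta\le(1-\tau/2)\,k+M/\tau^2+L\sqrt{M\,E|\mathcal U|}.$$
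Substitute (9) and use $L\sqrt{2M(k+M/\tau^2)}\le L\sqrt{2Mk}+M/\tau^2$. ∎

**Theorem 4.3** *Let $\ell=\ln(3m^3/\delta)$. There are stochastic classifiers $Q=Q(S,\mu,\bar\epsilon,\delta)$ such that, for every $D$, the following holds with probability at least $1-\delta$. For all $\mathbf w$, $\mu$ and $\bar\epsilon\le1$ satisfying*
$$\frac1m\sum_if^+(\mu\,y_i\mathbf w\cdot\mathbf x_i)\le\bar\epsilon\qquad\text{and}\qquad\ell\le\mu^2\le\bar\epsilon m,$$
*we have*
$$e_Q\le\bar\epsilon+\left(\sqrt2\,L+c_0\Big(\frac{\mu^2}{\bar\epsilon m}\Big)^{1/6}+c_0\Big(\frac\ell{\mu^2}\Big)^{1/3}\right)\mu\sqrt{\frac{\bar\epsilon}m},$$
*where $c_0$ is an absolute constant.*

Taking $f=\bar F$, $L=1/\sqrt{2\pi}$ and $\bar\epsilon=\epsilon$ gives Theorem 3.1(b). The proof uses the forward and reverse martingales of [21], on a short suffix so that the constant is preserved.

**Proof.** Fix integers $M$ and $k$ with $\ell\le M\le k\le m$. Put
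$$\tau=\tfrac12\Big(\frac Mk\Big)^{1/6},\qquad\alpha=\tfrac12\Big(\frac\ell M\Big)^{1/3},\qquad n=\lceil\alpha m\rceil,\qquad\epsilon'=\frac{(\sqrt k+\sqrt\ell)^2}m .$$
Below, $j$ ranges over $m-n<j\le m$, so that $j\ge(1-\alpha)m\ge m/2$.

*The classifier.* Given $j$ points, form the graph of their $(j\epsilon',M)$-good labellings. Lemma 4.2 applies to every subset of its vertices. By the max-flow min-cut theorem, we can split a unit weight on each edge between its endpoints so that every vertex receives at most $d(j\epsilon')$. Fix such a splitting as a function of the vertex set, and make it symmetric by averaging over permutations of the coordinates.

The classifier $Q_j$ appends the test point to the first $j-1$ examples and considers its two possible labels. If both labellings are good, it predicts each label with probability equal to the share of their edge held by the other labelling. If only one is good, it predicts that one. If neither is good, it tosses a coin. Let $Q$ be the uniform mixture of these $n$ classifiers.

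On a $(j\epsilon',M)$-good sequence of length $j$, the average leave-one-out error of this rule is at most $d(j\epsilon')/j$. This is at most
$$p:=\epsilon'+\frac{L\sqrt{2M\epsilon'/m}+2M/(\tau^2m)}{(1-\tau)^2(1-\alpha)} .$$

*Prefixes are good.* Let $E_j$ be the event that the first $j$ examples are $(j\epsilon',M)$-good. Condition on the unordered sample, suppose that it is $(k,M)$-good, and fix a witness. Its loss on the first $j$ examples is a sum of numbers in $[0,1]$ drawn without replacement, with mean at most $\nu=jk/m$.

Bernstein's inequality holds for such sums by [22, Theorem 4]. Thus, except with probability $e^{-\ell}$, this loss is at most
$$\nu+\sqrt{2\nu\ell}+\ell/3\le\big(\sqrt\nu+\sqrt{\ell/2}\big)^2\le j\epsilon' .$$
So the probability that $S$ is $(k,M)$-good but some $E_j$ fails is at most $ne^{-\ell}$.

*Two martingales.* Let $a_j$ be the error probability of $Q_j$ on example $j$. Let $\mathcal G_j$ be generated by the unordered first $j$ examples and the ordered later ones. Then $E_j\in\mathcal G_j\subseteq\mathcal G_{j-1}$, and $a_j$ is $\mathcal G_{j-1}$-measurable. Exchangeability gives $E[a_j\mathbf 1_{E_j}\mid\mathcal G_j]\le p$.

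Fix $\lambda>0$. Conditioning backwards and forwards respectively, we obtain
$$E\exp\Big(\lambda\sum_ja_j\mathbf 1_{E_j}-(e^\lambda-1)np\Big)\le1,\qquad E\exp\Big((1-e^{-\lambda})ne_Q-\lambda\sum_ja_j\Big)\le1 .$$
By Markov's inequality, except with total probability $(n+2)e^{-\ell}\le\delta/m^2$, a $(k,M)$-good sample satisfies
$$(1-e^{-\lambda})\,e_Q\le(e^\lambda-1)\,p+2\ell/n .$$
The choice $e^\lambda=1+\sqrt{2\ell/(np)}$ turns this into
$$e_Q\le\big(\sqrt p+\sqrt{2\ell/n}\big)^2.\tag{10}$$
A union bound covers all pairs $(k,M)$.

*Collecting terms.* Put $g=\sqrt{Mk}/m\le k/m$. With absolute implied constants,
$$\epsilon'=\frac km+O(\alpha g),\qquad\sqrt{\frac{M\epsilon'}m}=(1+O(\alpha))g,\qquad\frac M{\tau^2m}=8\tau g .$$
In particular $p=O(k/m)$. Since $\ell=8\alpha^3M$ and $n\ge\alpha m$, both $\sqrt{p\ell/n}$ and $\ell/n$ are $O(\alpha g)$. So (10) gives
$$e_Q\le k/m+\big(\sqrt2L+O(\tau+\alpha)\big)g .$$
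Finally, take $M=\lceil\mu^2\rceil$ and $k=\lceil\bar\epsilon m\rceil$. The rounding adds at most $1/m\le g/M=O(\alpha g)$ to the first term, and it multiplies $g$ by at most $1+\mu^{-2}=1+O(\alpha)$. ∎

To obtain a margin bound, let $t=\sqrt{2\ln m}$ and $\mu=t/\gamma$. Let $f$ fall linearly from 1 at $-t$ to 0 at $t$. Then $L=1/(2t)$, and we may take $\bar\epsilon=\min\{1,\hat e_\gamma+1/m\}$. As $m\to\infty$ with $\hat e_\gamma\gamma^2m\gg\ln^4m$ and $\gamma^{-2}\gg\ell\sqrt{\ln m}$, Theorem 4.3 gives
$$e_Q\le\hat e_\gamma+(1+o(1))\sqrt{\frac{\hat e_\gamma}{2\gamma^2m}} .$$
The factor $\ln(e/\hat e_\gamma)$, which is unavoidable for $\mathbf w$ itself ([5], [6]), is absent.

### 4.3 Discussion & Open Problems

Up to confidence terms, Theorems 2.1 and 3.5 determine the best bound in terms of $\epsilon$ and $\mu$ for separating classifiers. Theorem 3.1 reaches the same curve asymptotically for all classifiers, except when the number of training errors is comparable to $\mu^2$. In that window we fall short by a factor of at most 2 in $\mu^2$, and we do not know whether $C=1$ is valid.

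Our confidence terms are larger than the one in (1), so the gain requires the complexity term to dominate them. Also, when $r>0$, our classifiers are not mixtures of halfspaces, and we give no efficient way to evaluate them. It is open whether a distribution over halfspaces can always attain the constant $1/\sqrt\pi$.
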